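\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Om}{\Omega}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A short proof for Markov chains of mean-field type]
{A short proof of a fixed point theorem for Markov chains of mean-field type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60J27, 60G55}
\keywords{Mean-field, nonlinear Markov chain, total variation, path density, fixed point}

\begin{abstract}
We give an elementary proof of the fixed point theorem of Choutri, Djehiche and
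Tembine for Markov chains of mean-field type. It compares explicit path densities
pointwise and uses no stochastic calculus. We obtain existence, uniqueness and a
moment bound for path-dependent intensities of linear growth that are Lipschitz in
the marginal law for the total variation distance, when the initial law has a second
moment. The $L^2$ bound on the Girsanov density is proved under further conditions
involving the reference chain. All our assumptions follow from those of the original
theorem.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a Markov chain of mean-field type, the rate of a jump at time $t$ depends on the
law of the chain at time $t$. Such a chain describes one particle in a large, weakly
interacting population. The law enters its own dynamics, so constructing it is a
fixed point problem. Early work includes Oelschl\"ager \cite{Oel84} for bounded
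intensities, and Dawson and Zheng \cite{DZ91} and Feng and Zheng \cite{FZ92} for
reaction models with unbounded ones. For recent work on birth and death models, see
\cite{DEHH23,WZ25}.

Choutri, Djehiche and Tembine \cite[Theorem 3.6]{CDT17} let the intensities depend
also on the past of the path. They freeze a law $Q$ in the intensities and define
$\Phi(Q)$ by a Girsanov density with respect to a reference chain. Under growth and
Lipschitz conditions, their theorem says that $\Phi$ is well defined, that the density
is bounded in $L^2$, and that $\Phi$ has a fixed point satisfying a second moment
bound. Their results on control and games, which we do not revisit, are built on this
theorem. Its proof uses the Girsanov theorem, Doob's inequality, a uniform
integrability argument, exponential moments, weak compactness in $L^p$, an entropy
computation and the Csisz\'ar--Kullback--Pinsker inequality.

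The shortest related arguments we know are those of Monmarch\'e
\cite[Proposition 2]{Mon18}, who constructs a coupling, and of Furrer and Hornung
\cite[Theorem 2.2]{FH26}, who start from the well-posedness of the linear forward
equation. Both assume that the law-dependent intensities are bounded and do not depend
on the past, and neither result concerns the density. Choutri and Djehiche \cite{CD18}
treat a Wasserstein version by means of time-changed Poisson processes.

In this paper we work directly with the density of a jump path. The starting point is
a telescoping identity, which shows that such a density has mass at most one. Three
pointwise comparisons then do the work. Multiplying the intensities by a suitable
ratio gives the moment bound and shows that the mass equals one. Taking the minimum of
two intensities gives the contraction. Squaring the density gives the $L^2$ bound. The
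only general theorems used are those of Tonelli and Banach. Existence and uniqueness
need linear growth, a Lipschitz condition in total variation and an initial second
moment. They need neither the $L^2$ bound nor a lower bound on the intensities.

The ingredients have classical sources. The path density and the expansion in the
number of jumps go back to Feller \cite{Fel40} and Jacod \cite{Jac75}. Multiplying
intensities by a ratio is a form of Doob's $h$-transform; see \cite{PR02}. Total
variation estimates in terms of compensators are due to Kabanov, Liptser and Shiryaev
\cite{KLS83}, and the minimum of two intensities is the rate of common jumps in the
usual coupling, as in \cite{Mon18}. The time-weighted metric is standard and is also
used in \cite{FH26}. Our contribution is to reduce each step to a pointwise inequality
between densities.

The hypotheses of \cite{CDT17} require some care. If their lower bounds are imposed on
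all pairs of states, they contradict the summability conditions. If they are imposed
only on nonzero intensities, as indicated after (3.3) there, only finitely many
transitions are allowed. We therefore prove a theorem under weaker assumptions, which
admit infinitely many transitions and unbounded intensities, and deduce every assertion
of the original theorem from it.

Section 2 introduces path densities. Section 3 contains the proof, with the theorem of
\cite{CDT17} as Corollary \ref{cor}. The Appendix, which the proof does not need,
shows that the $L^2$ assertion fails if the hypotheses of \cite{CDT17} are imposed on
each row of the intensity matrix separately.

\section{Preliminaries}

Fix $T>0$, put $I=\{0,1,2,\dots\}$, and let $\xi=(\xi_i)$ be a probability on $I$.
Let $\Om$ be the set of right-continuous paths $w:[0,T]\to I$ with finitely many jumps
and no jump at $T$. We write $x$ for the coordinate process,
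$\F_t=\sigma(x(s),\,s\le t)$, $|x|_t=\sup_{s\le t}|x(s)|$, and $N(t)$ for the number
of jumps in $(0,t]$. Left limits at time $0$ are the values at $0$. Predictability
refers to $(\F_t)$, so the value of a predictable process at $t>0$ depends only on the
path on $[0,t)$.

A path in $\Om_n=\{N(T)=n\}$ is described by its jump times $0<t_1<\dots<t_n<T$ and
its successive states $i_0,\dots,i_n$. We put $t_0=0$. Let $m_i$ be the measure on
$\{x(0)=i\}$ which, on each $\Om_n$, is Lebesgue measure in $(t_1,\dots,t_n)$ times
counting measure in $(i_1,\dots,i_n)$. The constant path has mass one.

\subsection{Markov chains and path densities}

An \emph{intensity} is a family $a=(a_j)_{j\in I}$ of nonnegative predictable
processes such that $a_j(t)=0$ when $x(t^-)=j$, and such that $\bar a=\sum_ja_j$ is
integrable over $[0,T]$ along every path. Here $a_j$ is the rate of a jump to $j$. Set
\begin{equation}\label{density}
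p^a(w)=\prod_{k=1}^n a_{i_k}(t_k,w)\,\exp\Big(-\int_0^T\bar a(t,w)\,dt\Big),
\qquad w\in\Om_n,
\end{equation}
and define a measure on $\Om$ by $dP^a=\sum_i\xi_i\,p^a\,dm_i$.

If $(g_{ij})$ is a $Q$-matrix with bounded diagonal and
$g_j(t)=g_{x(t^-)j}\one_{\{x(t^-)\ne j\}}$, then \eqref{density} is the usual
description of a Markov chain by exponential holding times. Thus $P^g$ is the law of
that chain started from $\xi$. More generally, if $P^a$ has mass one, it is the only
probability on $\Om$ with initial law $\xi$ under which the number of jumps into each
$j$ has compensator $\int_0^ta_j(s)\,ds$ \cite{Jac75}. This last fact explains the
terminology and is not used in the proofs.

\begin{lemma}\label{mass}
Let $a$ be an intensity and put $a^n_j(t)=a_j(t)\one_{\{N(t^-)<n\}}$. For all $i\in I$
and $n\ge0$,
\begin{equation}\label{telescope}
\int_{\{N(T)<n\}}p^a\,dm_i+r_n=1,\qquad\text{where }\ r_n=\int_{\Om_n}p^{a^n}\,dm_i.
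\end{equation}
In particular, $\int p^a\,dm_i\le1$.
\end{lemma}

\begin{proof}
Let $w\in\Om_n$ and $\Lambda(s)=\int_{t_n}^s\bar a(u,w)\,du$. Let
$w^{s,j}\in\Om_{n+1}$ be $w$ with one more jump, to $j\ne i_n$ at time $s\in(t_n,T)$.
By \eqref{density} and predictability,
\[
p^a(w)=p^{a^n}(w)\,e^{-\Lambda(T)},\qquad
p^{a^{n+1}}(w^{s,j})=p^{a^n}(w)\,a_j(s,w)\,e^{-\Lambda(s)}.
\]
Since $e^{-\Lambda(T)}+\int_{t_n}^T\bar a(s,w)e^{-\Lambda(s)}\,ds=1$, Tonelli's theorem
gives $\int_{\Om_n}p^a\,dm_i+r_{n+1}=r_n$. As $r_0=1$, \eqref{telescope} follows by
induction.
\end{proof}

\subsection{Probability measures on $I$ and on $\Om$}

Let $\Pc(I)$ and $\Pc(\Om)$ be the sets of probability measures on $I$ and on
$(\Om,\F_T)$. The total variation distances are
\[
d(\mu,\nu)=2\sup_{B\subset I}|\mu(B)-\nu(B)|,\qquad
D_t(Q,Q')=2\sup_{A\in\F_t}|Q(A)-Q'(A)|.
\]
The function $t\mapsto D_t(Q,Q')$ is nondecreasing, and the marginals
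$Q_t=Q\circ x(t)^{-1}$ satisfy $d(Q_t,Q'_t)\le D_t(Q,Q')$. Put
$\|\xi\|_2^2=\sum_ii^2\xi_i$ and $\|Q\|_2^2=\int|x|_T^2\,dQ$, and let $\Pc_2(\Om)$ be
the set of $Q$ with $\|Q\|_2<\infty$. For $R\ge0$ the set
\[
\mathbb B_R=\{Q:\|Q\|_2^2\le R\}
=\bigcap_{n\ge1}\Big\{Q:\int(|x|_T^2\wedge n)\,dQ\le R\Big\}
\]
is closed in the complete space $(\Pc(\Om),D_T)$, and hence is complete. It contains
the point mass at the zero path.

\section{Jump processes of mean-field type}

Let $\lambda_{ij}(t,w,\mu)\ge0$ be given for $i\ne j$, $t\in[0,T]$, $w\in\Om$ and
$\mu\in\Pc(I)$, and put $\lambda_{ii}=0$. We assume that there is $K>0$ such that the
following holds for all $t,w,\mu,\nu$, where $i=w(t^-)$ is the current state.
\begin{itemize}
\item[(H1)] For $Q\in\Pc_2(\Om)$, the processes
$\lambda^Q_j(t)=\lambda_{x(t^-)j}(t,x,Q_t)$ are predictable.
\item[(H2)] $\sum_j|j-i|^q\lambda_{ij}(t,w,\mu)\le K(1+|w|_t)^q$ for $q=1,2$.
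\item[(H3)] $\sum_j|\lambda_{ij}(t,w,\mu)-\lambda_{ij}(t,w,\nu)|\le K\,d(\mu,\nu)$.
\item[(H4)] $\|\xi\|_2<\infty$.
\end{itemize}
By (H1) and (H2), $\lambda^Q$ is an intensity. We define
\[
\Phi(Q)=P^{\lambda^Q},\qquad Q\in\Pc_2(\Om).
\]
A fixed point of $\Phi$ is the law of a jump process of mean-field type.

\begin{example}\label{ex}
Let $0<\theta\le1$ and let $\varphi\ge0$ be bounded on $I$. The unbounded birth and
death intensities $\lambda_{i,i+1}=(1+i)^\theta+\int\varphi\,d\mu$ and
$\lambda_{i,i-1}=i^\theta$ satisfy (H1)--(H3).
\end{example}

For the statements about densities, fix a $Q$-matrix $(g_{ij})$, put
$\Ec=\{(i,j):i\ne j,\ g_{ij}>0\}$, and assume
\begin{itemize}
\item[(H5)] $\gamma:=\sup_i\sum_{j\ne i}g_{ij}<\infty$, and $\lambda_{ij}=0$ for
$(i,j)\notin\Ec$.
\end{itemize}
Let $P=P^g$ be the law of the reference chain and $E$ its expectation. With $N_{ij}$
counting the jumps from $i$ to $j$, the Girsanov exponential of \cite{CDT17} is
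\begin{multline*}
L^Q(T)=\prod_{(i,j)\in\Ec}\exp\Big\{\int_{(0,T]}
\ln\frac{\lambda_{ij}(t,x,Q_t)}{g_{ij}}\,dN_{ij}(t)\\
-\int_0^T\big(\lambda_{ij}(t,x,Q_t)-g_{ij}\big)\one_{\{x(t)=i\}}\,dt\Big\},
\end{multline*}
where $\ln0=-\infty$. On $\{p^g>0\}$ this is exactly $p^{\lambda^Q}/p^g$. A path with
$p^g=0$ makes a jump outside $\Ec$, so $p^{\lambda^Q}$ vanishes on it too. Hence, under
(H5),
\begin{equation}\label{girsanov}
d\Phi(Q)=L^Q(T)\,dP,
\end{equation}
which is how $\Phi$ is defined in \cite{CDT17}. As there, we write
\[
\mathbb D_{2,\kappa}=\{Q\in\Pc_2(\Om):\ dQ=X\,dP\text{ with }E[X^2]\le\kappa\}.
\]

We first prove two estimates for intensities satisfying
\begin{equation}\label{growth}
\sum_j|j-x(t^-)|^q\,a_j(t)\le K(1+|x|_t)^q,\qquad q=1,2,\quad 0\le t\le T.
\end{equation}

\begin{proposition}\label{moment}
If an intensity $a$ satisfies \eqref{growth}, then $P^a$ is a probability measure with
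initial law $\xi$, and
\[
\|P^a\|_2^2\le R:=2e^{3KT}(1+\|\xi\|_2^2).
\]
\end{proposition}

\begin{proof}
Let $V(t)=1+x(0)+\sum_{0<s\le t}|x(s)-x(s^-)|$, so that $V(t)\ge1+|x|_t$ and
$V(t)\ge N(t)$. Put
\[
\tilde a_j(t)=a_j(t)\Big(1+\frac{|j-x(t^-)|}{V(t^-)}\Big)^2.
\]
Expanding the square and using \eqref{growth}, we get
$\sum_j(\tilde a_j(t)-a_j(t))\le3K$ whenever $t$ is not a jump time. In particular,
$\tilde a$ is an intensity. At the $k$th jump, the extra factor in $p^{\tilde a}$ is
$V(t_k)^2/V(t_{k-1})^2$. These factors multiply to $V(T)^2/V(0)^2$, so
\[
V(T)^2\,p^a\le e^{3KT}\,V(0)^2\,p^{\tilde a}.
\]
Lemma \ref{mass}, applied to $\tilde a$, gives
\begin{equation}\label{V}
\int V(T)^2\,p^a\,dm_i\le e^{3KT}(1+i)^2.
\end{equation}
Summing against $\xi_i$ yields the moment bound.

The intensity $a^n$ also satisfies \eqref{growth}, and $V(T)\ge n$ on $\Om_n$. So
\eqref{V} for $a^n$ gives $r_n\le e^{3KT}(1+i)^2/n^2$. Letting $n\to\infty$ in
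\eqref{telescope}, we obtain $\int p^a\,dm_i=1$ for every $i$.
\end{proof}

\begin{lemma}\label{compare}
Let $a$ and $b$ be intensities satisfying \eqref{growth}. Suppose that
$\sum_j|a_j(s)-b_j(s)|\le\eta(s)$ for a deterministic integrable function $\eta$. Then
\[
D_t(P^a,P^b)\le2\int_0^t\eta(s)\,ds,\qquad 0\le t\le T.
\]
\end{lemma}

\begin{proof}
Fix $A\in\F_t$, put $\Delta=\int_0^t\eta(s)\,ds$, and define
\[
c_j(s)=\begin{cases}
a_j(s)\wedge b_j(s),& s\le t,\\
a_j(s)\one_A+b_j(s)\one_{A^c},& s>t.
\end{cases}
\]
Since $A\in\F_t$, this is an intensity. It satisfies \eqref{growth}, so $P^c$ has mass
one by Proposition \ref{moment}. On $A$ we have $c_j\le a_j$ and
$\int_0^T(\bar a-\bar c)\,ds\le\Delta$, so $p^a\ge e^{-\Delta}p^c$ by \eqref{density}.
In the same way, $p^b\ge e^{-\Delta}p^c$ on the complement of $A$. Integrating,
\[
P^a(A)+1-P^b(A)\ge e^{-\Delta}\ge1-\Delta.
\]
Thus $P^b(A)-P^a(A)\le\Delta$, and we may exchange $a$ and $b$.
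\end{proof}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H4)}.

{\rm(i)} The map $\Phi$ sends $\Pc_2(\Om)$ into itself, and each $\Phi(Q)$ has initial
law $\xi$. It has exactly one fixed point $\widehat Q$, and
\[
\|\widehat Q\|_2^2\le2e^{3KT}(1+\|\xi\|_2^2).
\]

{\rm(ii)} Assume in addition {\rm(H5)} and the following condition.
\begin{itemize}
\item[{\rm(H6)}] There are numbers $\beta_k(i)\ge0$ such that, for all $k\ge0$, all
$w\in\Om_k$ with $p^g(w)>0$, all $t>t_k$ and all $\mu$,
\[
\sum_{j:\,(i_k,j)\in\Ec}\frac{\lambda_{i_kj}(t,w,\mu)^2}{g_{i_kj}}\le\beta_k(i_0),
\]
and such that
\[
\kappa:=e^{\gamma T}\sum_i\xi_i\sum_{n\ge0}\frac{T^n}{n!}
\prod_{k=0}^{n-1}\beta_k(i)<\infty.
\]
\end{itemize}
Then $E[L^Q(T)^2]\le\kappa$ for every $Q\in\Pc_2(\Om)$. Consequently
$\Phi(\Pc_2(\Om))\subset\mathbb D_{2,\kappa}$ and $\widehat Q\in\mathbb D_{2,\kappa}$.
\end{theorem}

\begin{proof}
(i) By (H2) and Proposition \ref{moment}, $\Phi$ sends $\Pc_2(\Om)$ into $\mathbb B_R$
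and each $\Phi(Q)$ has initial law $\xi$. Here $R<\infty$ by (H4). By (H3), Lemma
\ref{compare} applies to $\lambda^Q$ and $\lambda^{Q'}$ with $\eta(s)=KD_s(Q,Q')$, so
\[
D_t(\Phi(Q),\Phi(Q'))\le2K\int_0^tD_s(Q,Q')\,ds.
\]
Hence $\Phi$ is a contraction with ratio $1/2$ for the metric
$\rho=\sup_{t\le T}e^{-4Kt}D_t$. Since $e^{-4KT}D_T\le\rho\le D_T$, the space
$(\mathbb B_R,\rho)$ is complete. Banach's theorem gives exactly one fixed point in
$\mathbb B_R$, and every fixed point lies in that set.

(ii) Put $h_j=(\lambda^Q_j)^2/g_j$, with $h_j=0$ where $g_j=0$. We insert
\eqref{density} into $L^Q(T)^2p^g=(p^{\lambda^Q})^2/p^g$ and bound the exponential
factor by $e^{\gamma T}$. This gives
\[
E[L^Q(T)^2]\le e^{\gamma T}\sum_i\xi_i\sum_{n\ge0}
\int_{\Om_n}\prod_{k=1}^nh_{i_k}(t_k,w)\,m_i(dw).
\]
Fix $t_1<\dots<t_n$. By predictability, the $k$th factor equals $h_{i_k}(t_k,w')$,
where $w'\in\Om_{k-1}$ keeps only the first $k-1$ jumps of $w$. If $p^g(w')=0$, an
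earlier factor vanishes. Otherwise, by (H6), the sum of the $k$th factor over $i_k$ is
at most $\beta_{k-1}(i)$. Summing over $i_n,\dots,i_1$ in this order therefore gives at
most $\beta_0(i)\cdots\beta_{n-1}(i)$. The jump times range over a simplex of volume
$T^n/n!$, so $E[L^Q(T)^2]\le\kappa$. The last assertion follows from \eqref{girsanov}
and (i).
\end{proof}

\begin{remark}
In Example \ref{ex}, take $g_{ij}=1$ for $|i-j|=1$ and no other transitions. One may
choose $\beta_k(i)=B(1+i+k)^{2\theta}$ for a constant $B$. So (H6) holds for every $T$
if $\theta<1/2$ and $\xi$ has finite support.
\end{remark}

\subsection{The theorem of Choutri, Djehiche and Tembine}

We list the hypotheses of \cite{CDT17}. Sums and lower bounds run over $(i,j)\in\Ec$,
and $\lambda_{ij}=0$ off $\Ec$. This is the convention of counting only nonzero
intensities. The literal statement is the special case in which $\Ec$ contains every
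pair $i\ne j$. Below, $q=1,2$.
\begin{itemize}
\item[(G)] $\sum g_{ij}<\infty$, $g_{ij}\ge c_2>0$, and
$\sum e^{\alpha|j-i|}g_{ij}<\infty$ for some $\alpha>0$.
\item[(A1)] $\lambda_{ij}(t,x,Q_t)$ is predictable for each $Q\in\Pc_2(\Om)$.
\item[(A2)] $\lambda_{ij}\ge c_1>0$.
\item[(A3)] $\sum|j-i|^q\lambda_{ij}(t,w,\mu)\le C(1+|w|_t^q+\int y^q\mu(dy))$ if $\mu$
has a second moment.
\item[(A4)] $\|\xi\|_2<\infty$.
\item[(A5)] $\sum|j-i|^q|\lambda_{ij}(t,w,\mu)-\lambda_{ij}(t,\tilde w,\nu)|
\le C(|w-\tilde w|_t^q+d(\mu,\nu)^q)$.
\item[(A6)] $\sum\lambda_{ij}(t,w,\mu)^2\le C(1+|w|_t+\int y\,\mu(dy))$.
\item[(A7)] $\sum_ie^{\alpha'i}\xi_i<\infty$ for some $\alpha'\ge2T/c_2$.
\end{itemize}

\begin{corollary}[{\cite[Theorem 3.6]{CDT17}}]\label{cor}
Assume {\rm(G)} and {\rm(A1)--(A5)}. Then $d\Phi(Q)=L^Q(T)\,dP$ defines a map of
$\Pc_2(\Om)$ into itself, and each $\Phi(Q)$ has initial law $\xi$. There is
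$\kappa<\infty$ such that $E[L^Q(T)^2]\le\kappa$ for all $Q\in\Pc_2(\Om)$, and
$\Phi(\mathbb D_{2,\kappa})\subset\mathbb D_{2,\kappa}$. The map $\Phi$ has a unique
fixed point $\widehat Q$. It belongs to $\mathbb D_{2,\kappa}$ and satisfies
\[
\|\widehat Q\|_2^2\le2e^{15CT}(1+\|\xi\|_2^2).
\]
\end{corollary}

\begin{proof}
Conditions (H1), (H4) and (H5) are immediate, and (A5) with $\tilde w=w$ gives (H3).
Let $\delta_0$ be the point mass at $0$. Since $d(\mu,\delta_0)\le2$, (A3) at
$\delta_0$ and (A5) give
\[
\sum|j-i|^q\lambda_{ij}(t,w,\mu)\le C(1+|w|_t^q)+2^qC\le5C(1+|w|_t)^q.
\]
So (H2) and (H3) hold with $K=5C$.

By (G), the set $\Ec$ is finite. Let $S$ bound the states that occur in it. If
$p^g(w)>0$ and the sum in (H6) is not empty, then $|w|_T\le S$. By (H2) that sum is
then at most $\beta:=K^2(1+S)^2/c_2$. Thus (H6) holds with $\beta_k(i)=\beta$ and
$\kappa=e^{(\gamma+\beta)T}$, and Theorem \ref{main} applies.
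\end{proof}

\begin{remark}
\begin{enumerate}
\item We did not use (A2), (A6), (A7), or the Lipschitz condition in $w$. The
finiteness of $\Ec$ was used only to check (H6).
\item The case $q=2$ of (A5) forces $\lambda$ to be independent of $\mu$, as one sees
by cutting the segment from $\mu$ to $\nu$ into $n$ equal parts and letting
$n\to\infty$. Our proof does not exploit this. That case can be dropped at the price of
a larger $K$, because (H2) for $q=2$ follows from (H2) for $q=1$ when $|j-i|$ is
bounded on $\Ec$.
\item The mean of $\mu$ is not Lipschitz in total variation. Intensities containing it
as an additive term, as in the Schl\"ogl model, satisfy neither (A5) nor (H3).
\end{enumerate}
\end{remark}

\section{Appendix}

\subsection*{The hypotheses read row by row}

To allow infinitely many transitions, one might replace each sum over $(i,j)$ in (G),
(A3), (A5) and (A6) by the supremum over $i$ of the sum over $j$. The first paragraph
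of the proof of Corollary \ref{cor} still gives (H1)--(H5). So \eqref{girsanov} and
Theorem \ref{main}(i) remain valid. The $L^2$ assertion, however, becomes false.

Take $\xi=\delta_0$, $\Ec=\{(i,i+1):i\in I\}$, $g_{i,i+1}=1$ and, for a constant
$\sigma>0$,
\[
\lambda_{i,i+1}(t,w,\mu)=\sigma\sqrt{1+|w|_{t^-}}.
\]
All of (G) and (A1)--(A7) hold row by row. On a path that starts at $0$ and makes $n$
unit jumps upwards, $p^g=e^{-T}$ and
$p^{\lambda^Q}\ge\sigma^n\sqrt{n!}\,e^{-\sigma T\sqrt{n+1}}$. These paths have
$m_0$-measure $T^n/n!$. Hence
\[
E[L^Q(T)^2]\ge e^T\sum_{n\ge0}(\sigma^2T)^n\,e^{-2\sigma T\sqrt{n+1}},
\]
which is infinite if $\sigma^2T>1$. If $\sigma^2T<1$, then (H6) holds with
$\beta_k(i)=\sigma^2(1+i+k)$ and $\kappa=e^T/(1-\sigma^2T)$. So (H6) cannot be omitted
from Theorem \ref{main}(ii), and in this example it locates the threshold exactly.

\end{document}
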